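# A Short Proof of the Four-Threshold Theorem for Inventory Management with Periodic and Controlled Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Mintz, Aswani, Shen and Yang studied a capacitated lost-sales inventory that may be emptied in any period and must be emptied at least once every $k$ periods. They proved that a four-threshold extension of the $(s,S)$ policy is optimal under the following conditions: the expected holding and shortage cost is smooth and strongly convex; the reset cost is smooth, concave and non-decreasing; the demand density is bounded and Lipschitz on $[0,\infty)$; and the discount factor obeys an explicit bound. Their proof carries a piecewise description of the value function through a backward induction. We prove the same theorem, with the same constants, in about a page. The value function is Lipschitz for a reason unrelated to the form of the optimal policy, and nothing else has to pass from one period to the next. The thresholds are then found one period at a time, the two reset thresholds being the sign changes of one unimodal function.

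*Key words:* inventory theory and control, dynamic programming, reset control, threshold policies

## 1. Introduction

Structural results in stochastic inventory theory usually come from a shape property that the dynamic programming recursion preserves. Convexity plays this role for base-stock policies, and $K$-convexity plays it for $(s,S)$ policies (Scarf 1959). An option to discard the whole stock disrupts this method, because the value function becomes the minimum of a continuation cost and a concave reset cost.

Lee et al. (2022) nevertheless obtained a four-threshold optimal policy, under curvature and smoothness assumptions and a bound on the discount factor. Their induction tracks the smooth pieces of the value function. The pieces in one period determine the policy in the preceding period, and that policy determines the next set of pieces. In this paper, we show that neither the pieces nor the policy need to enter the induction.

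### 1.1. Applications

The model describes goods that cannot be discarded unit by unit. One example is a household water tank, in which old and new water mix and which must be drained regularly. Another is a retail product line that is withdrawn all at once. Lee et al. (2022, Propositions 7 and 8) give conditions under which these two problems satisfy the assumptions of Section 3.1.

### 1.2. Related Literature

#### 1.2.1. Inventory Management with Resets

Mintz et al. (2017) formulated the reset control problem, derived its dynamic programming equations and solved it numerically. The theorem reproved here is Theorem 1 of Lee et al. (2022), whose proof is the only earlier one we know. Our numbering and comparisons refer to their arXiv text. A journal version appeared in 2025, and we have not examined its proofs.

We keep two of their ideas. First, averaging over demand bounds the curvature of the future cost, so that a strongly convex stage cost can dominate it. Our estimate (A.2) is their convolution estimate. Second, the reset region is controlled by playing the monotonicity and concavity of the reset cost against the shape of the no-reset cost. Our treatment of the ordering decision, including formula (A.3), is the classical $(s,S)$ argument (Scarf 1959, Zipkin 2000). All of these steps are proved below.

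#### 1.2.2. Dynamic Programming

Propagating a Lipschitz constant through a Bellman equation is a standard technique, treated systematically by Hinderer (2005). Here it takes the place of the structural induction. The only result on dynamic programming that we use without proof is the Bellman optimality principle for bounded discounted costs (Bertsekas and Shreve 1978).

### 1.3. Outline and Contributions

Our contribution is a simpler proof. It differs from the original in three ways.

1. **Regularity is obtained without the policy.** We write the value function as a lower envelope of Lipschitz functions. This needs no convexity, no optimal action and no discount bound. It eliminates the piecewise-smoothness hypothesis of Lee et al. (their Assumption T) and the need to re-establish it in every period.
2. **Breakpoints are never tracked.** One application of Fubini's theorem replaces differentiation over a moving partition, the cancellation of boundary terms and the auxiliary value function.
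3. **One definition gives the thresholds in all cases.** The difference between the no-reset cost and the reset cost falls and then rises. This replaces the five-case analysis behind their Proposition 5.

Section 2 states the model. Section 3 gives the assumptions, the three steps of the proof, the theorem, and a relaxation of its hypotheses that comes with the argument. Section 4 concludes. Appendix A contains the complete proofs.

## 2. Reset Control Formulation

Fix an integer $k\ge1$, a capacity $C=c_{\max}\ge0$ and a discount factor $\gamma\in[0,1)$. We write $x\vee y=\max\{x,y\}$ and $x^+=x\vee0$.

The state in period $n$ consists of the stock $x_n\in[0,C]$ and the time $t_n\in\{0,\dots,k\}$ since the last reset. The controller chooses $r_n\in\{0,1\}$, where $r_n=1$ empties the inventory and is compulsory if $t_n=k$. The controller then orders $u_n$ units, after which the demand $w_n$ occurs:

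$$
\xi_n=(1-r_n)x_n,\qquad \tau_n=(1-r_n)t_n,\qquad x_{n+1}=(\xi_n+u_n-w_n)^+,\qquad t_{n+1}=\tau_n+1. \tag{1}
$$

The objective is to minimize

$$
\mathbb E\sum_{n=0}^\infty\gamma^n\Big(cu_n+K\,\mathbf 1\{u_n>0\}+H(\xi_n+u_n,\tau_n)+r_nR(x_n,t_n)\Big). \tag{2}
$$

Here $c$ and $K$ are the unit and fixed ordering costs, $H\ge0$ is the expected holding and shortage cost, and $R\ge0$ is the expected reset cost. Every interval of stock levels below is understood to be intersected with $[0,C]$.

## 3. Structural Results

Let $J(x,t)$ be the optimal value of (2) from the state $(x,t)$, and let $J_0=J(0,0)$. For $t<k$, define

$$
W(z,t)=\mathbb E\,J\big((z-w)^+,t+1\big),\qquad G(z,t)=cz+H(z,t)+\gamma W(z,t). \tag{3}
$$

The least cost achievable without an immediate reset is

$$
N(x,t)=\inf_{z\in[x,C]}\big\{K\,\mathbf 1\{z>x\}+G(z,t)\big\}-cx. \tag{4}
$$

Under the assumptions of Section 3.1, the one-period costs are bounded and Borel measurable. The usual optimality principle therefore applies, and it takes the following form.

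**Proposition 1** (Mintz et al. 2017; Bertsekas and Shreve 1978, Chapter 9). *The optimal value satisfies $J_0=N(0,0)$ and*

$$
J(x,k)=J_0+R(x,k),\qquad J(x,t)=\min\{J_0+R(x,t),\ N(x,t)\}\quad\text{for }t<k. \tag{5}
$$

*A Borel stationary policy whose actions attain these values in every state is optimal.*

Our aim is to show that, under the assumptions and the discount bound below, an optimal policy has the form

$$
(r,u)=\begin{cases}
(1,\varphi), & x\in[0,\sigma_t),\\
(0,S_t-x), & x\in[\sigma_t,s_t),\\
(0,0), & x\in[s_t,\Sigma_t),\\
(1,\varphi), & x\ge\Sigma_t
\end{cases} \tag{6}
$$

for $t<k$, and takes the action $(1,\varphi)$ for $t=k$. The quantity $\varphi\in[0,C]$ is a constant.

### 3.1. Technical Assumptions

We use the five assumptions of Lee et al. (2022), with their labels.

**A1.** Unmet demand is lost, so the stock evolves as in (1).

**A2.** The expected stage cost has the form shown in (2), with $c,K\ge0$. For $t<k$, the function $H(\cdot,t)$ is twice differentiable on $[0,C]$, with $|\partial_xH(x,t)|\le\kappa_t$ and $\partial_{xx}H(x,t)\ge m_t>0$.

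**A3.** A reset returns the stock to $0$. Each $R(\cdot,t)$ is concave and non-decreasing, and $|\partial_xR(x,t)|\le\eta_t$. For $t<k$, the derivative $\partial_xR(\cdot,t)$ is Lipschitz.

**A4.** Orders satisfy $0\le u_n\le C-\xi_n$.

**A5.** The demands are i.i.d. with a density $f$ that vanishes on $(-\infty,0)$. On $[0,\infty)$, this density is $L$-Lipschitz and bounded by $P$.

The derivative bound in A3 includes $t=k$, since $\eta_k$ appears in the original theorem. We abbreviate

$$
B=LC+P>0.
$$

### 3.2. Proof Technique

The proof is a chain of implications:

$$
J(\cdot,t+1)\text{ is Lipschitz}\ \Longrightarrow\ G(\cdot,t)\text{ is convex}\ \Longrightarrow\ \text{(6) is optimal at time }t.
$$

The first implication uses the discount bound. The Lipschitz property is established beforehand for every $t$, so the end of the chain is never fed back into its beginning.

### 3.3. Proof of the Optimal Policy Structure

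We start with the Lipschitz property, which holds for every $\gamma\in[0,1)$.

**Proposition 2.** *Assume A1–A5, and let $M_0,\dots,M_k$ satisfy*

$$
M_k\ge\eta_k,\qquad M_t\ge\max\{\eta_t,\ c,\ \kappa_t+\gamma M_{t+1}\}\quad\text{for }t<k. \tag{7}
$$

*Then $J(\cdot,t)$ is $M_t$-Lipschitz on $[0,C]$ for every $t$.*

The proof, in Appendix A, reads an order as the instruction "bring the stock to at least $z$." This instruction is feasible at every stock level, and its cost is Lipschitz in that level. Taking the best instruction preserves the Lipschitz constant.

Next, averaging over demand turns a bound on slope into a bound on curvature.

**Proposition 3.** *Assume A1–A5. Let $t<k$, and suppose that $J(\cdot,t+1)$ is $M$-Lipschitz. Then $W(\cdot,t)$ is differentiable, and its derivative is $BM$-Lipschitz and bounded in absolute value by $M$. If also $\gamma BM\le m_t$, then $G(\cdot,t)$ is convex.*

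The proof writes $J(\cdot,t+1)$ as the integral of a bounded function, so the location of its kinks does not matter. The last step concerns a single period.

**Proposition 4.** *Assume A1–A5. Let $t<k$, and suppose that $G(\cdot,t)$ is continuous and convex. Then the infimum in (4) is attained for every $x$. Moreover, there are thresholds $0\le\sigma_t\le s_t\le\Sigma_t\le+\infty$ and $S_t\in[0,C]$, with $S_t\le\Sigma_t$, for which the minimum in (5) is attained by ordering up to $S_t$ on $[\sigma_t,s_t)$, by doing nothing on $[s_t,\Sigma_t)$, and by resetting elsewhere.*

The reason is that $N(\cdot,t)-J_0-R(\cdot,t)$ is first non-increasing and then non-decreasing. The stock levels worth keeping therefore form an interval, which the classical reorder point divides in two. Combining the three propositions gives the theorem.

**Theorem 1** (Lee et al. 2022). *Assume A1–A5, and suppose that $\gamma\le\min\{\gamma_0,\dots,\gamma_{k-1}\}$, where*

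$$
\gamma_{k-1}=\frac{m_{k-1}}{B\eta_k},\qquad
\gamma_t=\frac{m_t}{B(\eta_{t+1}+c+\kappa_{t+1})+m_{t+1}}\quad\text{for }t\le k-2, \tag{8}
$$

*and $\gamma_{k-1}=+\infty$ if $\eta_k=0$. Then a policy of the form (6) is optimal, and for $t<k$,*

$$
J(x,t)=\begin{cases}
J_0+R(x,t), & x\in[0,\sigma_t),\\
c(S_t-x)+K+H(S_t,t)+\gamma W(S_t,t), & x\in[\sigma_t,s_t),\\
H(x,t)+\gamma W(x,t), & x\in[s_t,\Sigma_t),\\
J_0+R(x,t), & x\ge\Sigma_t.
\end{cases} \tag{9}
$$

*The derivative of each piece is bounded in absolute value by $M_t=\eta_t+c+\kappa_t+m_t/B$. All four derivatives are Lipschitz, the third provided that $\partial_xH(\cdot,t)$ is Lipschitz.*

**Remark.** The closing proviso is implicit in the original. In proving their Proposition 6, Lee et al. treat a Lipschitz $\partial_xH$ as part of the twice differentiability in A2. This is correct whenever $\partial_{xx}H$ is continuous, or merely bounded, as it is in both of their applications. No proof can avoid the proviso: by Proposition 3, the third piece has a Lipschitz derivative on an interval exactly when $H(\cdot,t)$ does. No other conclusion of the theorem depends on it.

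### 3.4. Policy Structure under Weaker Conditions

Lee et al. suggest that their sufficient conditions might be relaxed. The proof above gives one relaxation with almost no further work.

**Corollary 1.** *Assume A1–A4. Let the demands be i.i.d. with a density that vanishes on $(-\infty,0)$ and has finite total variation $T$ on $(-\infty,C]$. Define $M_k,\dots,M_0$ by equality in (7). If $\gamma TM_{t+1}\le m_t$ for all $t<k$, then the conclusions of Theorem 1 hold with these constants $M_t$.*

Under the hypotheses of Theorem 1, we have $T\le B$, and these $M_t$ are no larger than the constants used there. The corollary therefore contains the theorem. It also admits densities with jumps, such as histograms. For a unimodal density bounded by $P$, we have $T\le2P$ whatever the capacity.

## 4. Conclusion

Under A1–A5 and the discount bound (8), the four-threshold policy follows from three elementary facts. A lower envelope preserves a Lipschitz constant, averaging over demand converts that constant into a curvature bound, and the sublevel sets of a function that falls and then rises are intervals. The piecewise form of the value function is a consequence of the argument and is never used within it. We have not tried to determine the largest discount factor for which the structure persists.

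## Appendix A. Proof of Propositions and Theorem

When $t$ is fixed, we omit it from $H$, $R$, $W$, $G$ and $N$.

**Proof of Proposition 2.** The claim holds for $t=k$ by (5) and A3. Let $t<k$ and suppose that it holds for $t+1$. Then $W$ is an average of $M_{t+1}$-Lipschitz functions, so $H+\gamma W$ is $(\kappa_t+\gamma M_{t+1})$-Lipschitz. We can rewrite (4) as

$$
N(x)=\inf_{z\in[0,C]}\big\{K\,\mathbf 1\{z>0\}+G(x\vee z)-cx\big\}. \tag{A.1}
$$

Indeed, $z=0$ gives the cost of not ordering, $z>x$ gives the cost of ordering up to $z$, and $0<z\le x$ is no better than $z=0$.

For fixed $z$, the function $x\mapsto G(x\vee z)-cx$ is affine with slope $-c$ on $[0,z]$ and equals $H+\gamma W$ on $[z,C]$. By (7) it is $M_t$-Lipschitz, and so is $J_0+R$. Thus (5) and (A.1) express $J(\cdot,t)$ as a finite-valued infimum of $M_t$-Lipschitz functions, and such an infimum is $M_t$-Lipschitz. ∎

**Proof of Proposition 3.** Since $J(\cdot,t+1)$ is $M$-Lipschitz, it is an indefinite integral of a Borel function $v$ with $|v|\le M$. Set $v=0$ outside $[0,C]$. For $z\in[0,C]$ and $w\ge0$,

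$$
J\big((z-w)^+,t+1\big)=J(0,t+1)+\int_0^z v(y-w)\,dy.
$$

Taking expectations and applying Fubini's theorem gives

$$
W(z)=W(0)+\int_0^z\psi(y)\,dy,\qquad\text{where}\quad \psi(y)=\mathbb E\,v(y-w)=\int_0^C v(x)f(y-x)\,dx.
$$

Clearly $|\psi|\le M$. Let $0\le y<z\le C$. By A5, the difference $|f(z-x)-f(y-x)|$ is at most $P$ for $x\in(y,z]$ and at most $L(z-y)$ for all other $x$. Hence

$$
|\psi(z)-\psi(y)|\le M\int_0^C|f(z-x)-f(y-x)|\,dx\le MB(z-y). \tag{A.2}
$$

In particular $\psi$ is continuous, so $W'=\psi$. Finally, A2 and (A.2) give

$$
G'(z)-G'(y)\ge(m_t-\gamma BM)(z-y),
$$

so $G$ is convex when $\gamma BM\le m_t$. ∎

**Proof of Proposition 4.** Let $S$ minimize $G$ on $[0,C]$, and let $a$ be the first point of $[0,S]$ at which $G\le K+G(S)$.

If $0\le x<a$, then $G(x)>K+G(S)=G(a)$, where the equality holds by continuity. Ordering up to $S$ therefore attains (4). If $a\le x\le z\le C$, convexity gives $G(x)\le\max\{G(a),G(z)\}\le K+G(z)$. Not ordering therefore attains (4) for $x\ge a$. Together,

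$$
N(x)=G(x\vee a)-cx. \tag{A.3}
$$

The excess cost of keeping the stock over resetting it is thus the continuous function

$$
D(x)=G(x\vee a)-cx-R(x)-J_0 .
$$

On $[0,S]$, the function $D$ is non-increasing, because $G$ is non-increasing there and $cx+R(x)$ is non-decreasing. On $[S,C]$, it is convex, because $G$ is convex and $R$ is concave. So if $b$ minimizes $D$ on $[S,C]$, then $D$ is non-increasing on $[0,b]$ and non-decreasing on $[b,C]$.

Let $\sigma_t$ be the first point of $[0,b]$ at which $D\le0$, or $b$ if there is none. Let $\Sigma_t$ be the first point of $[b,C]$ at which $D\ge0$, or $+\infty$ if there is none. By the two monotonicity properties, $D\le0$ on $[\sigma_t,\Sigma_t)$ and $D\ge0$ elsewhere. Hence keeping the stock is optimal on this interval, and resetting is optimal outside it.

Put $S_t=S$ and $s_t=\sigma_t\vee a$. Both are at most $b$, and $b\le\Sigma_t$. On $[\sigma_t,s_t)$ we have $x<a$, so it is optimal to order up to $S_t$. On $[s_t,\Sigma_t)$ we have $x\ge a$, so it is optimal to do nothing. ∎

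**Proof of Theorem 1.** Take $M_k=\eta_k$, and take $M_t$ as in the theorem for $t<k$. Then (8) reads $\gamma_t=m_t/(BM_{t+1})$, so the hypothesis says exactly that

$$
\gamma BM_{t+1}\le m_t\qquad\text{for all }t<k.
$$

It follows that $M_t\ge\eta_t+c+\kappa_t+\gamma M_{t+1}$, so (7) holds. By Propositions 2 and 3, every $G(\cdot,t)$ is differentiable and convex. Proposition 4 then supplies the thresholds, as well as an order quantity $\varphi$ that attains $N(0,0)=J_0$. The resulting policy (6) is Borel and attains the values in (5), so it is optimal by Proposition 1. Substituting its actions into (5) gives (9).

The four pieces of (9) have derivatives $R'$, $-c$, $H'+\gamma W'$ and $R'$. By A2, A3 and Proposition 3, these are bounded in absolute value by $\max\{\eta_t,c,\kappa_t+\gamma M_{t+1}\}\le M_t$. Since $R'$ and $W'$ are Lipschitz, all four are Lipschitz, the third provided that $H'$ is. ∎

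**Proof of Corollary 1.** The regularity of $f$ was used only in the second inequality of (A.2). For $w\le C$, let $\Theta(w)$ be the total variation of $f$ on $(-\infty,w]$. Then $\Theta\le T$, and $\Theta$ vanishes on $(-\infty,0)$. For $0\le y<z\le C$,

$$
\int_0^C|f(z-x)-f(y-x)|\,dx\le\int_0^C\big(\Theta(z-x)-\Theta(y-x)\big)\,dx=\int_y^z\Theta(w)\,dw\le T(z-y).
$$

Thus Proposition 3 holds with $T$ in place of $B$. The constants $M_t$ satisfy (7) and $\gamma TM_{t+1}\le m_t$ by hypothesis, so the rest of the proof of Theorem 1 applies unchanged. ∎

## References

Bertsekas DP, Shreve SE (1978) *Stochastic Optimal Control: The Discrete-Time Case* (Academic Press).

Hinderer K (2005) Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research* 62(1):3–22.

Lee Y, Mintz Y, Aswani A, Shen ZJM, Yang C (2022) Optimal policy for inventory management with periodic and controlled resets. arXiv:2209.03571. Journal version: *Manufacturing & Service Operations Management* 27(5):1484–1496, 2025.

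Mintz Y, Shen ZJM, Aswani A (2017) Local water storage control for the developing world. *2017 IEEE 56th Annual Conference on Decision and Control (CDC)*, 5074–5079. arXiv:1703.07528.

Scarf H (1959) The optimality of $(S,s)$ policies in the dynamic inventory problem. Technical report, Stanford University.

Zipkin PH (2000) *Foundations of Inventory Management* (McGraw-Hill).
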